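# The Minimax Sample Complexity of Domain Adaptation for Offline Reinforcement Learning with Limited Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning (RL), a small target dataset is often supplemented by an abundant source dataset with biased dynamics. We determine how many target samples are then needed in tabular discounted problems, including the regime in which almost every state-action pair is missing from the target data. Let $H$ be the effective horizon, $1/D$ the smallest sampling probability of a pair, and $C$ the single-policy concentrability. Let $\eta\ll1$ bound the gap between the domains, both in dynamics accumulated over the horizon and in sampling distribution. Suppose that the accuracy $\varepsilon$ lies between $\eta^{k+1}$ and $\eta^k$, up to universal factors in $\eta$. Then the minimax number of target samples for competing with a policy class $\Pi$ is, within a factor $O(k)$,
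$$
H\max\left\{\frac{C\log|\Pi|}{\varepsilon^2},\ \Big(\frac{C\log|\Pi|}{\varepsilon^2}\Big)^{1/k}D^{1-1/k}\right\}.
$$
There is thus a phase transition at every power of the gap. Reweighting the two datasets cannot attain this rate: whatever the weights, it needs a number of samples linear in $D$ to push the error below $\eta/5$. For large dynamics gaps the complexity remains sublinear, with exponent $1-1/\Theta(\eta\log(1/\varepsilon))$.

## 1 Introduction

Offline RL learns a policy from logged transitions, which makes it attractive when experiments on the real system are costly or unsafe. The same constraints usually keep the log small. A common remedy is to add data from a related source domain, such as a simulator, at the price of a bias in the dynamics.

Chen et al. (2026) asked for the optimal way to trade off a limited target dataset against an unlimited but biased source. They studied a weighted sum of the two temporal difference (TD) losses and optimized an upper bound over the weight. This leaves open what the best learner can achieve and whether weighting achieves it. We address both questions, with particular attention to their case of interest, where the target data do not cover the state-action space.

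### 1.1 Related Work

**Reinforcement learning with a biased source.** Weighting source and target losses goes back at least to Ben-David et al. (2010). Practical RL methods also penalize mismatched transitions (Eysenbach et al., 2021; Liu et al., 2022). Recent theory treats transfer for offline Q-learning (Luo et al., 2026; Guo, 2026), online learning with shifted offline data (Wu et al., 2026; Zhang and Sinclair, 2026), and simulators as control variates (Hemo et al., 2026). Qu et al. (2024) show that a shifted source does not lower the worst-case cost of online optimization over all policies. We find the same offline for very large policy classes, and a different picture for smaller ones.

**Reinforcement learning without a source.** Pessimism handles partial coverage (Jin et al., 2021; Rashidinejad et al., 2021). It attains the rate $\tilde\Theta(HC|\mathcal S|/\varepsilon^2)$ for values normalized to $[0,1]$ (Li et al., 2024a). With a generative model, minimax theory extends down to about $H|\mathcal S||\mathcal A|$ samples (Li et al., 2024b). Our results concern mainly smaller sample sizes. For the horizon dependence we use a vector-valued form of the total variance argument of Azar et al. (2013).

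**Policy evaluation with bias correction.** The population iteration behind our estimator is the operator splitting of Rakhsha et al. (2022), written for occupancy measures. Its first step is the doubly robust estimator (Kallus and Uehara, 2022). Repeated correction originates with higher-order influence functions (Robins et al., 2008) and was brought to RL by Shi et al. (2021). Their asymptotic theory treats a conditional density ratio as bounded. That ratio is at least $D/H$ here, so their theory does not cover our regime.

In other estimation problems, Kong and Valiant (2018) obtain exponents of the form $1-1/k$, and Balakrishnan et al. (2023) show that one correction is optimal without structural assumptions. Clipping importance weights is classical (Ionides, 2008). What we add is a sharp finite-sample analysis that is uniform over policies, together with matching lower bounds.

### 1.2 Main Contributions

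- We determine the minimax target sample complexity for small gaps, jointly in $H$, $D$, $C$, $\log|\Pi|$ and $\varepsilon$ (Theorems 1 and 2). Only the comparator policy needs bounded concentrability, and only in the target domain.
- We show that reweighting is suboptimal by a factor polynomial in $D$, even with data-dependent weights for each sample (Proposition 1).
- We extend the sublinear rates to sampling distributions without full support (Corollary 2). We also extend them to arbitrary dynamics gaps with any bounded ratio of sampling distributions (Theorem 3).

## 2 Correcting the Source with the Target Dataset

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite. Both domains share a reward $r:\mathcal X\to[0,1]$, an initial distribution $\rho$ and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$.

The target dataset consists of $N$ i.i.d. transitions $(x,s')$ with $x\sim\mu$ and $s'\sim P(\cdot|x)$. The source has sampling distribution $\mu'$ and dynamics $P'$. The target occupancy and value of a stationary policy $\pi$ are
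$$
d^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi(x_t=x),\qquad J(\pi)=\sum_xd^\pi(x)r(x).
$$
We call $\pi$ *$C$-covered* if $d^\pi\le C\mu$. Given a finite policy class $\Pi$, a policy $\hat\pi$ is *$\varepsilon$-optimal* if $J(\hat\pi)\ge J(\pi)-\varepsilon$ for every $C$-covered $\pi\in\Pi$.

Fix $\pi$ and drop it from the notation. We view $P$ and $P'$ as stochastic matrices on $\mathcal X$ by drawing the next action from $\pi$. The learner extends each sample to $(x,x')$ in the same way. Measures are row vectors and functions are column vectors. Squares and ratios of vectors are entrywise. Let $d'$ be the source occupancy, and define
$$
G=(I-\gamma P')^{-1},\qquad R=G/H,\qquad Q'=Gr .
$$

**The estimator.** Take $k$ disjoint batches $\mathcal D_1,\dots,\mathcal D_k$ of $n$ samples each. Fix thresholds $\tau_j>0$ and a known positive vector $\nu$, which is $\mu'$ unless stated otherwise. Start from $w_1=d'$. Let $u_j(x)$ be $w_j(x)$ clipped to $[-\tau_j\nu(x),\tau_j\nu(x)]$, and compute
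$$
w_{j+1}=d'+u_j+\frac1n\sum_{(x,x')\in\mathcal D_j}\frac{u_j(x)}{\nu(x)}\big(\gamma G(x',\cdot)-G(x,\cdot)\big),\qquad j<k, \tag{1}
$$
$$
\hat J=d'r+\frac1n\sum_{(x,x')\in\mathcal D_k}\frac{u_k(x)}{\nu(x)}\big(r(x)+\gamma Q'(x')-Q'(x)\big). \tag{2}
$$
Each step uses the source to propagate the effect of real transitions, which shrinks the bias by a factor of the order of the gap. When $n\ll D$, the entries of $w_j$ may be dominated by noise. Only one linear functional of that noise reaches $\hat J$.

**The error bar.** Define
$$
\|u\|_R=\max\Big\{\sum_x|u(x)|g(x):\ g\ge0,\ Rg\le1\Big\},\qquad \mathcal V(u)=\|u^2/\nu\|_R .
$$
For parameters $\kappa,\delta\in(0,1)$, put
$$
W=\frac{1.1}{1-\kappa},\quad M=\lceil\log_2(2/\delta)\rceil,\quad L=\log\frac{8M|\Pi|}{\delta},\quad L_j=(k-j+1)L,
$$
$$
\Gamma=W\kappa^{k+1}+\sum_{j=1}^k\kappa^{k-j}\Big(\kappa\|w_j-u_j\|_1+\sqrt{\frac{6H\mathcal V(u_j)L_j}{n}}+\frac{3H\tau_jL_j}{n}\Big). \tag{3}
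$$

**The selection rule.** Compute $(\hat J,\Gamma)$ for every $\pi\in\Pi$ on each of $M$ disjoint groups of $kn$ samples. Return the policy $\hat\pi$ with the largest $\hat J-\Gamma$ over all policies and groups. Since $\mathcal V$ is the value of a linear program, the running time is polynomial in $|\mathcal X|$, $N$ and $|\Pi|$.

## 3 Performance Guarantees and Lower Bounds

We work under three assumptions. The first is the unlimited source of Chen et al. (2026).

**Assumption 1.** The learner knows $r,\rho,\gamma,\mu'$ and $P'$.

**Assumption 2.** For every $x$: (a) $\gamma H\|P(\cdot|x)-P'(\cdot|x)\|_1\le\eta$, and (b) $|\mu(x)-\mu'(x)|\le\eta\mu'(x)$.

**Assumption 3.** For every $x$, $\mu'(x)\ge1/D$.

**Remark 1.** Uniform sampling gives $D=|\mathcal S||\mathcal A|$. Part (a) of Assumption 2 implies that the source predicts every value within $\eta$. Part (b) holds whenever the target sampling design is known, since one can then take $\mu'=\mu$. It is stronger than the bounded ratio assumed by Chen et al., which Theorem 3 covers. Corollary 2 removes Assumption 3.

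We first examine reweighting. Call $\hat P$ a *pooled model* if each $\hat P(\cdot|x)$ is a convex combination of $P'(\cdot|x)$ and the next states observed from $x$. The coefficients may depend arbitrarily on the data. By Proposition 1 of Chen et al., their weighted TD iteration with any positive source weight is the Bellman iteration of a pooled model.

**Proposition 1 (Limit of Reweighting).** Let $\gamma\ge1/2$, $0<\eta\le1$ and $D\ge8$. There is an instance satisfying Assumptions 1–3, with $|\Pi|=2$ and all policies $8$-covered, with the following property. If $N\le\eta D/64$, then the best policy of any pooled model loses at least $\eta/5$ in the target. This holds whether the policy is chosen from $\Pi$ or from all policies.

*Proof.* See Appendix A.1.

The estimator (2) avoids this limit. Its error bar is valid for every policy, covered or not, so it has to be small only for the comparator.

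**Proposition 2 (Validity of the Error Bar).** Let Assumptions 1 and 2(a) hold, and suppose that
$$
\eta\le0.1,\qquad \nu\ge1/D,\qquad \mu\le1.1\nu,\qquad \|1-\mu/\nu\|_\infty+1.1\eta\le\kappa<1. \tag{4}
$$
(i) For each policy, $|\hat J-J|\le\Gamma$ with probability at least $1-4e^{-L}$.

(ii) If $\pi\in\Pi$ has $\mathbb E\Gamma\le\varepsilon/4$, then $J(\hat\pi)\ge J(\pi)-\varepsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix A.2.

To state the rates, let $\Phi_0=0$ and, for $k\ge1$,
$$
\Phi_k(L)=H\max\Big\{\frac{CL}{\varepsilon^2},\ \Big(\frac{CL}{\varepsilon^2}\Big)^{1/k}D^{1-1/k}\Big\}.
$$

**Theorem 1 (Upper Bound).** Let Assumptions 1–3 hold, $k\ge1$ and $(100\eta)^{k+1}\le\varepsilon<1$. Choose $n\ge6\cdot10^4\,\Phi_k(L)$ and
$$
\theta=(\varepsilon/100)^{1/(k+1)},\quad\kappa=\theta/4,\quad q=\max\{1,60HD/n\},\quad\tau_j=6Cq^{j-1}/\theta^j .
$$
Then the selection rule uses $N=Mkn$ target samples and is $\varepsilon$-optimal with probability at least $1-\delta$.

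*Proof.* See Appendix A.3.

**Remark 2.** These parameters do not involve $\eta$, and the condition on $\eta$ weakens as $k$ grows. A learner with a given budget and desired accuracy can therefore take the largest affordable $k$ without estimating the gap.

Let $N^\star$ be the least sample size at which some learner is $\varepsilon$-optimal with probability at least $4/5$ on every instance satisfying Assumptions 1–3 with $|\Pi|\le2^m$. Here $m\ge1$ is an integer, and the learner may return a policy outside $\Pi$.

**Theorem 2 (Lower Bound).** Let $\gamma\ge1/2$, $0<\eta\le1$, $C\ge16$, $D\ge Cm$ and $k\ge1$. If $\varepsilon\le(\eta/160)^k$, then
$$
N^\star\ge\tfrac12\,10^{-9}\,\Phi_k(m).
$$
This holds even when $\mu=\mu'$, there are two actions, every policy is $C$-covered, and $|\mathcal X|\le14D/C$.

*Proof.* See Appendix A.4.

**Corollary 1 (Minimax Sample Complexity).** Let $\gamma\ge1/2$, $0<\eta<1/100$, $0<\varepsilon<1$, $C\ge16$ and $D\ge Cm$. Put $k(t)=\min\{k\ge0:t^{k+1}\le\varepsilon\}$. There are universal constants $c,c'>0$ such that
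$$
c\,\Phi_{k(\eta/160)}(m)\le N^\star\le c'\,k(100\eta)\,\Phi_{k(100\eta)}(m).
$$
In particular, $c\,\Phi_k(m)\le N^\star\le c'k\,\Phi_k(m)$ whenever $k\ge1$ and $(100\eta)^{k+1}\le\varepsilon\le(\eta/160)^k$.

*Proof.* See Appendix A.5.

For $D\ge Cm/\varepsilon^2$, the first phases are as follows.

| Accuracy | Order of $N^\star$ |
|---|---|
| $\varepsilon\gg\eta$ | $0$ |
| $\eta^2\ll\varepsilon\ll\eta$ | $HCm/\varepsilon^2$ |
| $\eta^3\ll\varepsilon\ll\eta^2$ | $H(Cm)^{1/2}D^{1/2}/\varepsilon$ |
| $\eta^4\ll\varepsilon\ll\eta^3$ | $H(Cm)^{1/3}D^{2/3}/\varepsilon^{2/3}$ |

The rates interpolate geometrically between the parametric rate $HCm/\varepsilon^2$ and the tabular threshold $HD$. The size of $\Pi$ matters. For $m\asymp|\mathcal S|$, the parametric term is already the target-only rate of Li et al. (2024a), up to logarithms.

We next allow $\mu'$ to be arbitrarily small or zero.

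**Corollary 2 (Partial Support).** Let Assumptions 1 and 2 hold, $k\ge1$ and $(200\eta)^{k+1}\le\varepsilon<1$. An $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ from
$$
O\Big(MkHC\max\Big\{\frac{L}{\varepsilon^2},\ \Big(\frac{L}{\varepsilon^2}\Big)^{1/k}\Big(\frac{|\mathcal X|}{\varepsilon}\Big)^{1-1/k}\Big\}\Big)
$$
target samples.

*Proof.* See Appendix A.6.

Where Theorem 2 applies with the same $k$ and $D=C|\mathcal X|/14$, this bound is optimal in $H$, $C$, $\log|\Pi|$ and $|\mathcal X|$. The remaining discrepancy is at most a factor $O(k/\varepsilon)$.

Finally, neither gap has to be small for the complexity to be sublinear.

**Theorem 3 (Large Gaps).** Replace Assumption 2(b) by $\beta^{-1}\le\mu/\mu'\le\beta$ for a known $\beta\ge1$. Let $\gamma\ge1/2$, $1\le\eta\le\gamma H$, $C\ge16$ and $\varepsilon\le1/1600$. There are $A_-,A_+>0$, independent of $D$, such that for all large $D$,
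$$
A_-D^{1-1/k_-}\le N^\star\le A_+D^{1-1/k_+},
$$
where
$$
k_-\ge\tfrac18\,\eta\log(1/\varepsilon),\qquad k_+\le c_\beta\,\eta\log(1/\varepsilon),
$$
and $c_\beta$ depends only on $\beta$. The upper bound holds for all $\eta\ge1$.

*Proof.* See Appendix A.7.

Every $P'$ satisfies Assumption 2(a) with $\eta=2\gamma H$. The benefit of an informative source is therefore to replace $H$ by $\eta$ in the exponent.

## 4 Conclusion

With an accurate source, the cost in target samples follows a sequence of phases indexed by the powers of the gap. Repeated correction with pessimistic selection attains each phase, whereas reweighting needs a sample size linear in $D$ already in the first.

The characterization leaves a factor $O(k)$ in the sample size and constant factors in the gap. For large gaps it determines $k$ only up to constants depending on $\beta$. The results are theoretical, and the constants are not optimized. Finite source datasets, trajectory data and function approximation remain open.

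## A Omitted Proofs

### A.1 Proof of Proposition 1

Take $B=\lfloor D/4\rfloor\ge D/8$ start states, with $\rho$ uniform on them. Add absorbing states $z_+$ and $z_-$. The reward is $1$ at $z_+$ and $0$ elsewhere.

Under action $a\in\{\pm1\}$, a start state stays put with probability $1-1/(\gamma H)$. Otherwise it moves to $z_y$, where the sign $y$ has mean $a\eta/2$ in the source and $-a\eta/2$ in the target.

Let $\mu=\mu'$ give mass $1/D$ to each start pair and split the rest equally among the four absorbing pairs. Assumptions 1–3 hold, and every policy is $8$-covered. Let $\Pi$ consist of the two constant policies.

The expected discount at absorption is $1/2$. So at each start state, action $+1$ is better by $\eta/4$ in the source and worse by $\eta/4$ in the target.

A pooled model keeps $z_\pm$ absorbing. It agrees with the source at all start states except a fraction $N/B\le\eta/8$. Its value for the constant policy $+1$ therefore exceeds that for $-1$ by at least $\frac78\cdot\frac\eta4-\frac\eta8>0$. Its unrestricted optimal policy also plays $+1$ at every unobserved start state. In both cases the target loss is at least $\frac78\cdot\frac\eta4>\frac\eta5$. ∎

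### A.2 Proof of Proposition 2

Condition (4) is assumed in Lemmas 1–3. Define
$$
\Lambda=\operatorname{diag}(\mu/\nu),\quad K=\gamma(P-P')G,\quad T=I-\Lambda+\Lambda K,\quad w^\star=d\Lambda^{-1}.
$$
With $\omega(x)=R(x,x)>0$, let
$$
\langle u,v\rangle_\omega=\sum_x\frac{u(x)v(x)}{\omega(x)},\qquad\|u\|_*=\max\Big\{\|u\|_1,\ \max_x\frac{|u(x)|}{\omega(x)}\Big\}.
$$
Note that $|\langle u,v\rangle_\omega|\le\|u\|_*\|v\|_1$.

**Lemma 1.**

(a) $\|u\|_1\le\|u\|_R\le\sum_x|u(x)|/\omega(x)$. In particular, $\mathcal V(u)\le D\|u\|_\omega^2$.

(b) Each of the norms $\|\cdot\|_1$, $\|\cdot\|_R$ and $\|\cdot\|_*$ satisfies
$$
\|uR\|\le\|u\|_1,\qquad\|uK\|\le\eta\|u\|_1,\qquad\|uT\|\le\kappa\|u\|.
$$
Dually, $\|Kf\|_\infty\le\eta\|f\|_\infty$ and $\|Tf\|_\infty\le\kappa\|f\|_\infty$.

(c) $d=d'+dK$, $\ w^\star=d'+w^\star T$, and $\|w^\star\|_R\le W$.

*Proof.* (a) The matrix $R$ is stochastic, so $g=1$ is feasible. Every feasible $g$ has $\omega(x)g(x)\le(Rg)(x)\le1$.

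(b) The first inequality is clear for $\|\cdot\|_1$. For $\|\cdot\|_R$, use $|uR|g\le|u|Rg\le\|u\|_1$. For $\|\cdot\|_*$, use $R(x,y)\le R(y,y)$, which is the Markov property at the first visit to $y$.

The second inequality follows because $K=\gamma H(P-P')R$, and $\gamma H(P-P')$ has absolute row sums at most $\eta$. For the third, all three norms are monotone in $|u|$ and dominate $\|u\|_1$. Hence
$$
\|uT\|\le\|1-\mu/\nu\|_\infty\|u\|+1.1\eta\|u\|_1\le\kappa\|u\|.
$$

(c) Let $\rho^\pi$ be the initial distribution on pairs. Then $d(I-\gamma P')=(1-\gamma)\rho^\pi+\gamma d(P-P')$. Multiplying by $G$ gives $d=d'+dK$, which is equivalent to the second identity. Since $d'=\rho^\pi R$, part (b) gives $\|d\|_R\le1+\eta$. Finally, $\mu/\nu\ge1-\kappa$. ∎

The next lemma bounds the variance of one sample by a single power of $H$.

**Lemma 2.** Let $f$ map $\mathcal X$ to a Euclidean space, and let $F=Gf$. Suppose that $\|F(x)\|\le Hc$ and $\langle F(x),f(x)\rangle\le Hc^2$ for all $x$. Then for any $u$, and for $x\sim\mu$, $x'\sim P(x,\cdot)$,
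$$
\mathbb E\Big\|\frac{u(x)}{\nu(x)}\big(\gamma F(x')-F(x)\big)\Big\|^2\le3Hc^2\,\mathcal V(u).
$$
For $f=r$ and $c=1$, the same bound holds with $r(x)$ added inside the parentheses.

*Proof.* Let $\sigma(x)=\sum_{x'}P(x,x')\|\gamma F(x')-F(x)\|^2$, and define $\sigma'$ likewise with $P'$. Since $\gamma P'F=F-f$,
$$
\sigma'=\gamma^2P'\|F\|^2-\|F\|^2+2\langle F,f\rangle\le-(I-\gamma P')\|F\|^2+2Hc^2 .
$$
As $R(I-\gamma P')=I/H$, this gives $R\sigma'\le2Hc^2$. Moreover,
$$
\sigma(x)-\sigma'(x)=\sum_{x'}(P-P')(x,x')\big(\gamma^2\|F(x')\|^2-2\gamma\langle F(x'),F(x)\rangle\big)\le3\eta Hc^2 .
$$
Hence $R\sigma\le2.3Hc^2$. The expectation in the statement is at most $1.1\sum_x\sigma(x)u(x)^2/\nu(x)$. By the definition of $\mathcal V$, this is at most $2.53Hc^2\mathcal V(u)$.

For $f=r$, the conditional mean of $\gamma F(x')-F(x)$ is $(Kr-r)(x)$. Adding $r(x)$ therefore changes $\sigma$ by $2r\,Kr-r^2\le(Kr)^2\le0.01$, which the constant $3$ absorbs. ∎

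*Proof of Proposition 2.* Since $\gamma PG-G=K-I$, update (1) can be written as
$$
w_{j+1}=d'+u_jT+\xi_j=w^\star+(u_j-w^\star)T+\xi_j. \tag{5}
$$
Here $\xi_j$ is the sample average in (1), centered conditionally on the earlier batches.

Put $h=\Lambda Kr$, so that $\|h\|_\infty\le\kappa$ and $J=d'r+w^\star h$. Similarly, $\hat J=d'r+u_kh+\xi$, where $\xi$ is the centered sample average in (2). Unrolling (5) from $w_1-w^\star=-w^\star T$ gives
$$
\hat J-J=-w^\star T^kh-\sum_{j\le k}(w_j-u_j)T^{k-j}h+\sum_{j<k}\xi_jT^{k-1-j}h+\xi .
$$
By Lemma 1, the first two terms together have absolute value at most $W\kappa^{k+1}+\sum_j\kappa^{k-j+1}\|w_j-u_j\|_1$.

For $j<k$, the function $f=T^{k-1-j}h$ is deterministic and satisfies $\|f\|_\infty\le\kappa^{k-j}$. Given the earlier batches, $\xi_jf$ is a centered average of $n$ i.i.d. variables bounded by $b=2H\tau_j\kappa^{k-j}$. By Lemma 2, their second moment is at most $v=3H\kappa^{2(k-j)}\mathcal V(u_j)$. The same holds for $\xi$ with $j=k$.

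Bernstein's inequality bounds such an average in absolute value by $\sqrt{2vL_j/n}+4bL_j/(3n)$, except with probability $2e^{-L_j}$. Since $\sum_j2e^{-L_j}\le4e^{-L}$, part (i) follows.

For (ii), all $M|\Pi|$ error bars are valid with probability at least $1-\delta/2$. By Markov's inequality, each group gives $\pi$ an error bar of at most $\varepsilon/2$ with probability at least $1/2$. So some group does with probability at least $1-\delta/2$. On both events,
$$
J(\hat\pi)\ge\max(\hat J-\Gamma)\ge J(\pi)-\varepsilon .\qquad∎
$$

### A.3 Proof of Theorem 1

The noise in $w_j$ can be large in $\ell_1$. The bias is small in $\ell_1$, but it may concentrate on rarely sampled pairs. We track the two parts separately.

Write $w^\circ=\min\{w^\star,C\nu\}$, $\ w^e=w^\star-w^\circ=(d-C\mu)_+\Lambda^{-1}$, and $\zeta=\|w^e\|_R$. A $C$-covered policy has $\zeta=0$.

**Lemma 3.** There are numbers $Y_j,B_j\ge0$ such that
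$$
\mathbb E\mathcal V(u_j)\le2Y_j+2\tau_jB_j,\qquad\mathbb E\|w_j-u_j\|_1\le B_j+\frac{Y_j}{4\tau_j}, \tag{6}
$$
$$
B_1\le\zeta+\kappa W,\qquad B_{j+1}\le2\zeta+\kappa\Big(B_j+\frac{Y_j}{4\tau_j}\Big), \tag{7}
$$
$$
Y_j\le2CW+\frac{6HD}{n}\sum_{i<j}\kappa^{2(j-1-i)}\,\mathbb E\mathcal V(u_i). \tag{8}
$$

*Proof.* Define
$$
\Xi_j=\sum_{i<j}\xi_iT^{j-1-i},\qquad y_j=w^\circ+\Xi_j,\qquad b_j=w_j-y_j,
$$
and set $Y_j=\mathbb E\mathcal V(y_j)$ and $B_j=\mathbb E\|b_j\|_R$.

If a real number $u$ is $y+b$ clipped to $[-t,t]$, then
$$
u^2\le2y^2+2t|b|,\qquad\max\{|y+b-u|,\ |u-y|\}\le|b|+\frac{y^2}{4t}.
$$
The first inequality follows from $|u|\le|y|+\min\{t,|b|\}$. The second follows from $(|y|-t)_+\le y^2/(4t)$, since clipping and its residual are both $1$-Lipschitz. Applying them entrywise with $t=\tau_j\nu(x)$ gives (6), and also
$$
\mathbb E\|u_j-y_j\|_R\le B_j+Y_j/(4\tau_j).
$$

We have $b_1=w^e-w^\star T$, and (5) gives $b_{j+1}=w^e+(u_j-y_j-w^e)T$. Lemma 1 now yields (7).

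For (8), fix an integer $p\ge0$. Apply Lemma 2 to $f(x)=T^p(x,\cdot)$ with the inner product $\langle\cdot,\cdot\rangle_\omega$. Here $F(x)=HR(x,\cdot)T^p$. Lemma 1(b) gives $\|F(x)\|_*\le H\kappa^p$ and $\|f(x)\|_1\le\kappa^p$, so the hypotheses hold with $c=\kappa^p$. Thus
$$
\mathbb E\|\xi_iT^p\|_\omega^2\le\frac{3H}{n}\kappa^{2p}\,\mathbb E\mathcal V(u_i).
$$
The summands of $\Xi_j$ are martingale differences, so their expected squared norms add. Finally,
$$
\mathcal V(y_j)\le2\mathcal V(w^\circ)+2\mathcal V(\Xi_j)\le2C\|w^\star\|_R+2D\|\Xi_j\|_\omega^2,
$$
which proves (8). ∎

*Proof of Theorem 1.* We prove the guarantee against any fixed comparator with $\zeta\le\varepsilon/400$. This includes the best $C$-covered policy in $\Pi$.

Since $k\ge1$, the hypothesis gives $\eta\le\theta/10$. Hence (4) holds with $\nu=\mu'$ and $\kappa=\theta/4$. Also $W\le1.5$ and $\zeta\le\theta^k/4$.

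Put $V_j=6Cq^{j-1}$, so that $\tau_j=V_j/\theta^j$. We claim that for $j\le k$,
$$
Y_j\le V_j,\qquad B_j\le\theta^j,\qquad\mathbb E\mathcal V(u_j)\le4V_j,\qquad\mathbb E\|w_j-u_j\|_1\le\tfrac54\theta^j .
$$
The last two bounds follow from the first two by (6). For $j=1$, we have $Y_1\le3C$ and $B_1\le\theta/4+3\theta/8$. If the claim holds up to $j<k$, then (7) and (8) give
$$
B_{j+1}\le\tfrac12\theta^k+\tfrac5{16}\theta^{j+1}\le\theta^{j+1},
$$
$$
Y_{j+1}\le3C+\frac{6HD}{n}\cdot\frac{16}{15}\cdot4V_j\le3C+\tfrac12qV_j\le V_{j+1}.
$$
This proves the claim.

Let $s^2=HV_kL/n$. We check that $s\le\theta^{k+1}=\varepsilon/100$. If $q=1$, this requires $n\ge6\cdot10^4HCL/\varepsilon^2$. If $q>1$, it requires
$$
n^k\ge6\cdot10^4\,(HCL/\varepsilon^2)(60HD)^{k-1}.
$$
Both follow from $n\ge6\cdot10^4\,\Phi_k(L)$.

Since $(k-j+1)\kappa^{k-j}\le(\theta/2)^{k-j}$, definition (3) and Jensen's inequality give
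$$
\mathbb E\Gamma\le\theta^{k+1}+\sum_{j=1}^k(\theta/2)^{k-j}\Big(\tfrac5{16}\theta^{j+1}+5s+3s^2\theta^{-j}\Big)\le18\,\theta^{k+1}<\frac\varepsilon4 .
$$
Proposition 2(ii) completes the proof. ∎

### A.4 Proof of Theorem 2

The hard instances hide the better action in the parity of $k$ signs placed along a chain. Any $k-1$ of the signs are uniform, so a chain is informative only through data at all $k$ of its levels.

**Lemma 4.** Let $\gamma\ge1/2$, $C\ge16$, $D\ge Cmk$, $\ell\in[1,\gamma H]$ and $\vartheta\in(0,1]$. Put
$$
\psi=\frac{\ell}{1+\ell},\qquad\chi=\psi^2\vartheta,\qquad\alpha=\frac{40\varepsilon}{\chi^k},\qquad B=\Big\lfloor\frac D{Cmk}\Big\rfloor .
$$
Suppose that $\ell\vartheta\le\eta$, $\alpha\le1$ and $\alpha^2B\ge2\cdot10^4(1-\alpha^2)$. Then
$$
N^\star>10^{-9}\,\frac H\ell\Big(\frac{Cm}{\varepsilon^2}\Big)^{1/k}D^{1-1/k}, \tag{9}
$$
even under the restrictions listed in Theorem 2.

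*Proof.* **Construction.** The actions are $\pm1$. There are three kinds of states:

- contexts $i\in[m]$;
- gates $(i,a,b,j,y)$, with $a,y\in\{\pm1\}$, $b\in[B]$ and $j\in[k]$;
- absorbing states $z_+$ and $z_-$.

The reward is $1$ at $z_+$ and $0$ elsewhere. The distribution $\rho$ gives mass $\psi^k/m$ to each context and the rest to $z_-$.

Action $a$ at context $i$ leads to $(i,a,b,1,+1)$ with $b$ uniform. Actions have no effect elsewhere. A gate stays put with probability $1-p$, where $p=\ell/(\gamma H)$. Otherwise it moves to $(i,a,b,j+1,yy')$, where level $k+1$ means $z_{yy'}$. The random sign $y'$ has mean $0$ in the source. In the target it has mean $\vartheta\sigma_{iabj}$, for unknown $\sigma_{iabj}\in\{\pm1\}$. The dynamics gap is $\gamma Hp\vartheta=\ell\vartheta\le\eta$.

Let $\Pi=\{\pi_v:v\in\{\pm1\}^m\}$, where $\pi_v$ plays $v_i$ at context $i$ and $+1$ elsewhere.

**Coverage.** Let $\mu=\mu'$ give mass $1/D$ to each of the $8mBk$ gate pairs and $1/(Cm)$ to each context pair. The remaining mass is at least $1-10/C$. Split it equally among the four absorbing pairs, so that each gets at least $1/C$. Assumption 3 holds, and $|\mathcal X|=8mBk+2m+4\le14D/C$.

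A context has occupancy at most $1/m$, and an absorbing state at most $1$. A gate has occupancy at most
$$
\frac{\psi^k}{mB(1+\ell)}\le\frac CD\cdot\frac{2k}{1+\ell}\,e^{-k/(1+\ell)}\le\frac CD .
$$
So every policy is $C$-covered.

**Values.** The expected discount across a gate is $\gamma p/(1-\gamma+\gamma p)=\psi$. With $Z_{ia}=B^{-1}\sum_b\prod_j\sigma_{iabj}$, every policy therefore has
$$
J(\pi)=\frac{\gamma\psi^{2k}}2+\frac{\gamma\chi^k}{2m}\sum_{i,a}\pi(a|i)Z_{ia}.
$$

**Prior.** Draw $v$ uniformly. Given $v$, draw the sign vectors of the chains $(i,a,b)$ independently, with probabilities $2^{-k}\big(1+\alpha av_i\prod_j\sigma_{iabj}\big)$. Then $Z_{ia}$ has conditional mean $\alpha av_i$ and conditional variance $(1-\alpha^2)/B$. For a returned policy $\hat\pi$, define
$$
\mathrm{err}=\frac1m\sum_i\hat\pi(-v_i|i),\qquad\Delta=\frac1m\sum_i|Z_{i,v_i}-Z_{i,-v_i}-2\alpha| .
$$
Then
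$$
J(\pi_v)-J(\hat\pi)\ge\frac{\gamma\chi^k}2\,(2\alpha\,\mathrm{err}-\Delta). \tag{10}
$$
By hypothesis, $\mathbb E\Delta\le\sqrt{2(1-\alpha^2)/B}\le\alpha/100$. Hence $\Delta<\alpha/10$ with probability at least $9/10$.

**Information.** Suppose that $N$ is at most the right side of (9). Draw a Poisson$(10N)$ number of samples and run the learner on the first $N$. There are too few with probability at most $e^{-5}$, in which case return any policy. Given $\sigma$, the counts of distinct transitions are independent Poisson variables.

Let $\mathsf P_\pm$ be the law of the counts at one level $(i,a,b,j)$ when its sign is $\pm1$. Put $\mathsf P_0=(\mathsf P_++\mathsf P_-)/2$ and write $\mathsf P_\pm=(1\pm\varphi)\mathsf P_0$, so that $\mathbb E_0\varphi=0$.

Only eight counts depend on the sign, and their means are $5Np(1\pm\vartheta)/D$. For products of Poisson laws with means $\lambda_t^\pm$,
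$$
\sum\big(\sqrt{\mathsf P_+}-\sqrt{\mathsf P_-}\big)^2=2-2e^{-\frac12\sum_t(\sqrt{\lambda_t^+}-\sqrt{\lambda_t^-})^2}\le\sum_t\Big(\sqrt{\lambda_t^+}-\sqrt{\lambda_t^-}\Big)^2 .
$$
Using $(\sqrt{1+\vartheta}-\sqrt{1-\vartheta})^2\le2\vartheta^2$ and $p\le2\ell/H$, we obtain
$$
\mathbb E_0\varphi^2=\sum\frac{(\mathsf P_+-\mathsf P_-)^2}{2(\mathsf P_++\mathsf P_-)}\le\sum\big(\sqrt{\mathsf P_+}-\sqrt{\mathsf P_-}\big)^2\le\frac{160N\ell\vartheta^2}{HD}.
$$

After averaging over its signs, the data of one chain have density $1+\alpha av_i\prod_j\varphi_j$ with respect to $\mathsf P_0^{\otimes k}$. The $2B$ chains of context $i$ are independent given $v_i$. The chi-square divergence of their joint law from $\mathsf P_0^{\otimes2Bk}$ is therefore
$$
\big(1+\alpha^2(\mathbb E_0\varphi^2)^k\big)^{2B}-1 .
$$
Since $\psi\ge1/2$, we have $\alpha^2\vartheta^{2k}\le1600\cdot16^k\varepsilon^2$. The bound on $N$ then gives
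$$
2B\alpha^2(\mathbb E_0\varphi^2)^k\le3200\,\frac{D\varepsilon^2}{Cm}\Big(\frac{2560N\ell}{HD}\Big)^k\le\frac1{30}.
$$
So the divergence is at most $e^{1/30}-1<1/25$. Total variation is at most half the square root of this divergence. By the triangle inequality, the laws for $v_i=+1$ and $v_i=-1$ are within total variation $1/5$.

**Conclusion.** All other data are independent of $v_i$ and of these chains. Hence $\mathbb E\,\mathrm{err}\ge2/5$, and $\mathrm{err}\ge1/10$ with probability at least $1/3$. By (10), the loss exceeds $\alpha\chi^k/40=\varepsilon$ with probability at least $1/3-1/10$. The original learner therefore fails on some instance with probability at least $7/30-e^{-5}>1/5$. ∎

*Proof of Theorem 2.* First apply Lemma 4 with chains of length $1$, $\ell=1$, $\vartheta=160\varepsilon\le\eta$, and $Cm\le D$ in place of $D$. Then $\alpha=1$, and $N^\star>10^{-9}HCm/\varepsilon^2$. This proves the theorem when $D<2Cm/\varepsilon^2$.

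Otherwise $D\ge2Cm/\varepsilon^2\ge Cmk$. Apply Lemma 4 with the given $k$, $\ell=1$ and $\vartheta=\eta$. Then $40\cdot4^k\varepsilon\le\alpha\le1$ and $B\ge1/(k\varepsilon^2)$. Thus
$$
\alpha^2B\ge1600\cdot16^k/k\ge2\cdot10^4,
$$
and (9) gives the claim. ∎

### A.5 Proof of Corollary 1

If $k=k(\eta/160)\ge1$, then $\varepsilon<(\eta/160)^k$ and Theorem 2 applies. If $k(100\eta)\ge1$, use Theorem 1 with $\delta=1/5$, for which $M=4$ and $L\le6m$. If $k(100\eta)=0$, the best policy of $\Pi$ in the source needs no target samples, because $|dr-d'r|=|dKr|\le\eta$ for every policy. The last assertion follows directly from the two theorems. ∎

### A.6 Proof of Corollary 2

Put $D=400C|\mathcal X|/\varepsilon$ and $Z=\{x:\mu'(x)<1/D\}$. If $Z$ is empty, apply Theorem 1. Otherwise, define an auxiliary target whose dynamics $P^\flat$ equal $P'$ on $Z$ and $P$ elsewhere. Its reward is $r^\flat=(1+r-\mathbf 1_Z)/2$.

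Generate each auxiliary sample by a fair coin. On heads, take a fresh target sample, and redraw its next state from $P'$ if its pair lies in $Z$. On tails, draw a pair uniformly from $Z$ and its next state from $P'$.

These samples follow $P^\flat$, with sampling distribution $\bar\mu=(\mu+\mathrm{Unif}(Z))/2$. The known distribution $\bar\mu'=(\mu'+\mathrm{Unif}(Z))/2$ is at least $1/(2D)$, and Assumption 2 still holds.

For any policy, Lemma 1(c) applied to both targets gives
$$
d^\flat-d=\big((d^\flat-d)\mathbf 1_{Z^c}-d\mathbf 1_Z\big)K .
$$
By Lemma 1(b), $\|d^\flat-d\|_R\le\eta\,d(Z)/(1-\eta)\le d(Z)/9$. Since $2J^\flat-1=d^\flat(r-\mathbf 1_Z)$, it follows that
$$
J-2d(Z)\le2J^\flat-1\le J. \tag{11}
$$

For a $C$-covered comparator $\pi$, we have $d\le2C\bar\mu$ and $d(Z)\le1.1C|\mathcal X|/D=1.1\varepsilon/400$. In the auxiliary problem with coverage parameter $2C$, it therefore has
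$$
\zeta\le\|d^\flat-d\|_R/0.9\le\varepsilon/1600 .
$$
Also $(100\eta)^{k+1}\le\varepsilon/4$. The proof of Theorem 1 thus applies with parameters $(\varepsilon/4,2C,2D)$. It gives $J^\flat(\hat\pi)\ge J^\flat(\pi)-\varepsilon/4$ with the stated probability and sample size. By (11),
$$
J(\hat\pi)\ge J(\pi)-\varepsilon/2-2d^\pi(Z)\ge J(\pi)-\varepsilon .\qquad∎
$$

### A.7 Proof of Theorem 3

**Lower bound.** Apply Lemma 4 with $\ell=\eta$, $\vartheta=1$ and
$$
k=k_-=\Big\lfloor\frac\eta2\log\frac1{40\varepsilon}\Big\rfloor\ge\frac\eta8\log\frac1\varepsilon .
$$
Since $\chi=(1+1/\eta)^{-2}\ge e^{-2/\eta}$, we have $\alpha\le1$. The conditions on $D$ and $B$ hold for all large $D$.

**Upper bound when the dynamics gap is at most $1/(10\beta^2)$.** In this step, the discount and the accuracy are arbitrary. Take $\nu=\beta\mu'$, $\kappa=1-1/(2\beta^2)$ and $\delta=1/5$. Then $\mu/\nu\in[\beta^{-2},1]$, so (4) holds. Define
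$$
q=\max\{1,D/n\},\qquad A_j=2CW+12H\sum_{i<j}(W+i+1)A_i,\qquad\tau_j=A_jq^{j-1}/\kappa^j .
$$
For a $C$-covered policy, induction on (6)–(8) gives
$$
Y_j\le A_jq^{j-1},\qquad B_j\le(W+j)\kappa^j,\qquad\mathbb E\mathcal V(u_j)\le2(W+j+1)A_jq^{j-1}.
$$
With $s^2=q^{k-1}/n$, definition (3) yields
$$
\mathbb E\Gamma\le(k+1)(W+k+1)\kappa^{k+1}+A(s+s^2),
$$
where $A$ depends on neither $D$ nor $n$.

The first term is at most $\varepsilon/8$ for some $k=O_\beta(\log(2/\varepsilon))$. If $n\ge A'D^{1-1/k}$ with $A'\ge1$, then $s^2\le1/A'$. So the second term is at most $\varepsilon/8$ for a large enough $A'$ independent of $D$. Proposition 2(ii) gives the bound.

**Reduction of a gap $\eta\ge1$ to the previous case.** We shorten the effective horizon and compensate in the reward. Define $\tilde\gamma\le\gamma$, $t_0$ and $U$ by
$$
\frac{\tilde\gamma}{1-\tilde\gamma}=\frac{\gamma H}{10\beta^2\eta},\qquad t_0=\lceil H\log(2/\varepsilon)\rceil,\qquad U=(2/\varepsilon)^{10\beta^2\eta}.
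$$
Then $\gamma/\tilde\gamma=\gamma+10\beta^2\eta/H\le e^{10\beta^2\eta/H}$, so $(\gamma/\tilde\gamma)^t\le U$ for $t<t_0$.

In both domains, add to the state a clock that counts from $0$ and stops at $t_0$. Policies ignore the clock. Use the discount $\tilde\gamma$ and the reward
$$
\tilde r(x,t)=r(x)\,(\gamma/\tilde\gamma)^t\,\mathbf 1\{t<t_0\}/U\in[0,1].
$$
Attach an independent uniform clock value to each sample.

The new problem has dynamics gap at most $1/(10\beta^2)$, the same $\beta$, and size parameter $(t_0+1)D$. Its occupancies satisfy $\tilde d(x,t)\le Hd(x)$, so $C$-covered policies become $HC(t_0+1)$-covered.

Let $J_0$ be $J$ truncated to times $t<t_0$. Then
$$
0\le J-J_0\le\gamma^{t_0}\le\frac\varepsilon2,\qquad\tilde J=\frac{1-\tilde\gamma}{1-\gamma}\cdot\frac{J_0}U .
$$
Since $1-\tilde\gamma\ge1-\gamma$, accuracy $\varepsilon/(2U)$ in the new problem implies accuracy $\varepsilon$ in the original one. The previous step achieves this with $A_+D^{1-1/k_+}$ samples, where
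$$
k_+=O_\beta\big(\log(4U/\varepsilon)\big)=O_\beta\big(\eta\log(1/\varepsilon)\big).\qquad∎
$$
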